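# An asymptotically exact convergence rate of the conjugate functional gain SMO algorithm for LS-SVM model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conjugate functional gain sequential minimal optimization (CFGSMO) algorithm of Yu, Ma and Li trains the least squares support vector machine (LS-SVM) and was proved to converge asymptotically. We strengthen this theorem. Let $n$ be the sample size, $\gamma$ the penalty parameter, $d_{\min}$ and $d_{\max}$ the extreme distances between samples in feature space, and $\kappa=n(\gamma d_{\max}^2+2)/4$. First, the conjugate iteration converges for every sequence of working sets. Its limit is optimal if the pairs used infinitely often connect all samples. Second, the greedy upper bound $(1-1/\kappa)^k$, known for plain SMO, is asymptotically exact for CFGSMO. As $n$ and $\gamma d_{\max}^2$ tend to infinity, there are regression problems on which every iteration multiplies the objective error by $1-(1+o(1))/\kappa$. Third, we propose a randomized working set selection for plain SMO, with $O(n)$ cost per iteration, that passes this barrier. Its expected error decays with an exponent larger than $1/\kappa$ whenever $d_{\min}>0$, and at least $(2-o(1))/\kappa$ as $\gamma d_{\min}^2\to\infty$.

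**Keywords** LS-SVM model · Sequential minimal optimization · Conjugate direction · Working set selection · Worst-case rate

## 1 Introduction

The least squares support vector machine (abbreviated as LS-SVM) of Suykens and Vandewalle [2] is a kernel model for classification and regression. Training it amounts to minimizing a convex quadratic under one equality constraint. When the kernel matrix is too large to store, a common solver is Platt's sequential minimal optimization (abbreviated as SMO) [3], which changes two variables at a time.

Several rules are available for selecting these variables. Keerthi and Shevade [4] used the maximal violating pair. López and Suykens [6] adapted the second-order rule of Fan et al. [5], and Bo et al. [7] introduced the functional gain rule. Torres-Barrán et al. [8] made each SMO direction conjugate to the preceding one. Yu, Ma and Li [1] combined the last two ideas in the conjugate functional gain SMO (abbreviated as CFGSMO). Their main theorem states that its iterates converge to the optimal solution. It gives no rate and is tied to one selection rule, and they suggested that other rules might be more efficient.

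Rates are known for related algorithms. Torres-Barrán et al. [8] proved linear convergence of first-order conjugate SMO, with an unspecified constant, under definiteness and nondegeneracy assumptions. Nutini et al. [9] analyzed greedy coordinate descent in the 1-norm. Ramesh et al. [10] extended this analysis to pairs of variables under a sum constraint. For an LS-SVM whose kernel matrix has constant diagonal, their Theorem 2.3 gives the contraction factor $1-1/\kappa$, where
$$\kappa=\frac{n(\gamma d_{\max}^2+2)}{4}.\tag{1}$$
The argument carries over to CFGSMO, and this is the best general bound known to us for it. However, it treats each iteration separately. It does not show whether the worst step can be repeated forever, or whether conjugation improves the constant.

This work proves three results.

1. The conjugate iteration converges for arbitrary working sets. It reaches the optimal solution if the pairs used infinitely often form a connected graph (Theorem 5.1).
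2. Over problems with real labels and $\gamma d_{\max}^2\le\Gamma$, CFGSMO needs $(1+o(1))\frac{n\Gamma}{4}\ln(1/\epsilon)$ iterations in the worst case to reach relative error $\epsilon$, as $n,\Gamma\to\infty$ (Theorem 5.2). The new part is the lower bound. It persists if all pairs are searched for the largest gain and if $o(n)$ conjugate directions are kept.
3. A randomized rule for plain SMO has a better worst-case exponent in expectation. The improvement in the guarantee tends to a factor of two as $\gamma d_{\min}^2\to\infty$ (Theorem 5.3).

Sect. 2 recalls the model and Sect. 3 the existing algorithms. Sect. 4 presents the new selection rule. Sect. 5 contains the proofs, Sect. 6 discusses their scope, and Sect. 7 concludes. Table 1 lists the main symbols.

**Table 1** Notation table

| Notation | Meaning | Notation | Meaning |
|---|---|---|---|
| $n$ | Sample size | $\gamma$ | Penalty parameter |
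| $K$, $\widetilde K$ | Kernel matrix, $K+I/\gamma$ | $G$ | Gradient of the dual |
| $h_k$, $s_k$ | Pair and conjugate directions | $m$ | Number of stored directions |
| $E_k$ | Twice the objective error | $\nu_k$ | Maximal violation |

## 2 Preliminaries of the LS-SVM model

Let $(x_i,y_i)$, $1\le i\le n$, be a training set with $n\ge2$, real labels and a positive semidefinite kernel matrix $K$. The dual problem is
$$\min_{\alpha\in\mathcal V}\ \mathcal D(\alpha)=\tfrac12\alpha^T\widetilde K\alpha-y^T\alpha,\qquad \mathcal V=\{\alpha\in\mathbb R^n:\mathbf 1^T\alpha=0\}.\tag{2}$$
Its gradient is $G(\alpha)=\widetilde K\alpha-y$. The solution $\alpha^*$ is the only feasible point at which all components of $G$ are equal.

We write $v\cdot w$ and $|v|$ for the Euclidean product and norm, and put $\langle v,w\rangle=v^T\widetilde Kw$ and $\|v\|^2=\langle v,v\rangle$. Then
$$\|v\|_1^2\le n|v|^2\le n\gamma\|v\|^2.\tag{3}$$
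For $i\ne j$, let $d_{ij}^2=K_{ii}+K_{jj}-2K_{ij}$, with extreme values $d_{\min}^2$ and $d_{\max}^2$. The curvature of the pair $(i,j)$ is
$$L_{ij}=\|e_i-e_j\|^2=d_{ij}^2+2/\gamma .$$
With $L=\max L_{ij}$ we have $\kappa=n\gamma L/4\ge1$.

For feasible iterates $\alpha^k$, define
$$u^k=\alpha^*-\alpha^k,\qquad E_k=\|u^k\|^2=2\big(\mathcal D(\alpha^k)-\mathcal D(\alpha^*)\big),$$
and $\nu_k=\max_iG_i(\alpha^k)-\min_iG_i(\alpha^k)$. Since $G(\alpha^*)$ is a multiple of $\mathbf 1$,
$$\langle u^k,v\rangle=-G(\alpha^k)\cdot v\qquad(v\in\mathcal V).\tag{4}$$
As in [1], the initial point is $\alpha^0=0$ and the stopping condition is $\nu_k\le\epsilon$. Arithmetic is exact throughout.

## 3 Related works of the LS-SVM solution

### 3.1 Greedy working set selection

An exact line search along $e_i-e_j$ lowers $E_k$ by
$$F_{ij}=(G_i-G_j)^2/L_{ij}.$$
The following four rules will be called the *greedy rules*.

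- The first-order rule [4] takes a smallest and a largest component of $G$.
- The second-order rule [5, 6] takes $i$ minimizing $G_i$, and then $j$ maximizing $F_{ij}$.
- The functional gain rule [7] takes $i$ maximizing $|G_i|$, and then $j$ maximizing $F_{ij}$.
- The exhaustive rule maximizes $F_{ij}$ over all pairs.

A component of largest modulus is a largest or a smallest component. Hence each rule has a maximal violating pair among its candidates, and the selected pair satisfies
$$F_{ij}\ge\nu_k^2/L.\tag{5}$$

### 3.2 Conjugate functional gain SMO

Let $(i_k,j_k)$ be the working set and $h_k=e_{i_k}-e_{j_k}$. The iteration with memory $m\ge0$ is
$$s_k=h_k-\sum_{l=k-m}^{k-1}\frac{\langle h_k,s_l\rangle}{\|s_l\|^2}s_l,\qquad \alpha^{k+1}=\alpha^k-\frac{G(\alpha^k)\cdot s_k}{\|s_k\|^2}s_k.\tag{6}$$
Here $s_l=0$ for $l<0$, and a quotient with zero denominator is read as zero. By induction, any $m+1$ consecutive directions are mutually $\widetilde K$-orthogonal.

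Plain SMO is the case $m=0$. CFGSMO [1] is the case $m=1$ with the functional gain rule.

## 4 The proposed transport selection

We select the pair so that the expected SMO step is a multiple of the projected gradient. Let $g$ be $G(\alpha^k)$ minus its mean. If $g\ne0$, its positive and negative parts have equal mass. Hence there are numbers $\pi_{ij}\ge0$, indexed by the pairs with $g_i>0>g_j$, such that
$$\sum_j\pi_{ij}=g_i,\qquad \sum_i\pi_{ij}=|g_j|.\tag{7}$$
The classical northwest corner rule finds such a transport plan. It repeatedly matches the first unexhausted positive component with the first unexhausted negative one, moving as much mass as possible. This takes $O(n)$ operations and uses at most $n-1$ pairs.

**Algorithm 1** SMO with transport selection

**Input:** training data, tolerance $\epsilon$. **Output:** dual variable $\alpha$.

1. Set $\alpha=0$ and $G=-y$.
2. While $\max_iG_i-\min_iG_i>\epsilon$, repeat steps 3–5.
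3. Compute $g$ and a plan (7) by the northwest corner rule.
4. Draw $(i,j)$ with probability proportional to $\pi_{ij}L_{ij}/(g_i-g_j)$.
5. Set $\rho=(g_i-g_j)/L_{ij}$. Replace $\alpha$ by $\alpha-\rho(e_i-e_j)$ and $G$ by $G-\rho\widetilde K(e_i-e_j)$.

An iteration needs $O(n)$ operations and storage. Besides the diagonal of $K$, it uses two kernel columns and at most $n-1$ further entries.

## 5 Convergence

### 5.1 Asymptotic

Lemma 5.1 restates the gain comparison of [1, 8]. Lemma 5.2 bounds the displacement by the total gain. Inequalities of that kind are known for products of projections from a fixed finite family [11, 12]. Here the projections range over an infinite family, because they depend on the stored direction.

**Lemma 5.1** *For any memory and any working sets, $\langle u^{k+1},h_k\rangle=0$ and*
$$\|u^k-u^{k+1}\|^2=E_k-E_{k+1}\ge F_{i_kj_k}.$$

*Proof* By (4) and (6), $u^{k+1}$ is the projection of $u^k$ onto the $\widetilde K$-orthogonal complement of $s_k$. This gives the equality. By induction, $u^k$ is orthogonal to $s_{k-1},\dots,s_{k-m}$, and so is $s_k$. Hence $u^{k+1}$ is orthogonal to $s_k,\dots,s_{k-m}$, and therefore to $h_k$. Finally,
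$$\langle u^k,h_k\rangle^2=\langle u^k-u^{k+1},h_k\rangle^2\le(E_k-E_{k+1})L_{i_kj_k}.\qquad\square$$

**Lemma 5.2** *Let $m\le1$ and $\Lambda=n\sqrt\kappa$. For $a\le b$, put $\Delta=E_a-E_b$, and let $W=\operatorname{span}\{h_a,\dots,h_{b-1}\}$ have dimension $d$. Then*
$$\|u^a-u^b\|\le\big((6\Lambda)^d-1\big)\sqrt\Delta.\tag{8}$$
*If $W=\mathcal V$, then also $E_a\le(6\Lambda)^{2n-2}\Delta$.*

*Proof* We use induction on $d$. If $d=0$, then $a=b$. Let $d\ge1$ and $c=(6\Lambda)^{d-1}$, and fix $k\in[a,b]$.

Enlarge the interval $[k,k]$ inside $[a,b]$, one iteration at a time. Stop at the first interval $[a',b']$ for which $h_{a'},\dots,h_{b'-1}$ span $W$. The induction hypothesis applies to every subinterval of the preceding interval, and the added step has length at most $\sqrt\Delta$. Hence $\|u^l-u^k\|\le c\sqrt\Delta$ for $l\in[a',b']$. By Lemma 5.1,
$$|\langle u^k,h_l\rangle|=|\langle u^k-u^{l+1},h_l\rangle|\le c\sqrt{L\Delta}\qquad(a'\le l<b').$$

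Choose a spanning forest of the graph formed by these pairs, and expand $w\in W$ in its edge vectors. Up to sign, each coefficient is a sum of components of $w$, so its modulus is at most $\|w\|_1/2$. By (3), $|\langle u^k,w\rangle|\le\Lambda c\sqrt\Delta\,\|w\|$. If $\Pi$ is the $\widetilde K$-orthogonal projection onto $W$, we obtain
$$\|\Pi u^k\|\le\Lambda c\sqrt\Delta\qquad(a\le k\le b).\tag{9}$$
This proves the last ass' claim of the lemma, since $\dim\mathcal V=n-1$.

Because $m\le1$, all steps between $a$ and $b$ lie in $W+\operatorname{span}\{s_{a-1}\}$. Write this space as $W+\operatorname{span}\{v\}$, where $v$ is zero or a unit vector orthogonal to $W$. Put $\xi_k=\langle u^k,v\rangle$. The quantity $E_k-\|\Pi u^k\|^2-\xi_k^2$ is constant on $[a,b]$, so on this interval
$$|\xi_k^2-\xi_l^2|\le(1+\Lambda^2c^2)\Delta,\qquad|\xi_{k+1}-\xi_k|\le\sqrt\Delta.$$
If $\xi_a\xi_b\ge0$, then $(\xi_a-\xi_b)^2\le|\xi_a^2-\xi_b^2|$. Otherwise some $|\xi_k|\le\sqrt\Delta$, and then $\xi_a^2,\xi_b^2\le(2+\Lambda^2c^2)\Delta$. As $\Lambda c\ge2$, both cases give $|\xi_a-\xi_b|\le3\Lambda c\sqrt\Delta$. Together with (9),
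$$\|u^a-u^b\|\le5\Lambda c\sqrt\Delta\le(6\Lambda c-1)\sqrt\Delta.\qquad\square$$

**Theorem 5.1** *Let $m\le1$. For every sequence of working sets, the iterates (6) converge. If the pairs used infinitely often form a connected graph on the $n$ samples, the limit is $\alpha^*$. Moreover, any block of consecutive iterations whose pairs connect all samples multiplies the error by at most $1-(6n\sqrt\kappa)^{2-2n}$, whatever its length.*

*Proof* The sequence $E_k$ is nonincreasing and nonnegative, so (8) shows that $u^k$ is a Cauchy sequence. A set of pair vectors spans $\mathcal V$ exactly when its graph is connected. The contraction therefore follows from Lemma 5.2. Under the connectivity assumption there are infinitely many disjoint blocks of this kind, and $E_k\to0$. $\square$

### 5.2 Worst-case rate

The contraction in the next lemma is the argument of [9, 10], applied to (6).

**Lemma 5.3** *For any memory and any greedy rule, $E_k\le(1-1/\kappa)^kE_0$. For $0<\epsilon<\nu_0$, the stopping condition is met within $\kappa\big(2\ln(\nu_0/\epsilon)+1\big)+1$ iterations.*

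*Proof* By (4), $E_k\le\nu_k\|u^k\|_1/2$, so (3) gives $E_k\le n\gamma\nu_k^2/4=\kappa\nu_k^2/L$. By Lemma 5.1 and (5),
$$E_k-E_{k+1}\ge\nu_k^2/L\ge E_k/\kappa .$$
After $\lceil2\kappa\ln(\nu_0/\epsilon)\rceil$ iterations we have $E_k\le\kappa\epsilon^2/L$. Each later iteration with $\nu_k>\epsilon$ gains more than $\epsilon^2/L$, so there are at most $\kappa$ of them. $\square$

For the lower bound, we first construct a slow run of single-coordinate descent. We prescribe the trajectory and then recover the data from it, a method also used for lower bounds on matching pursuit [13].

There will be two kinds of coordinates. The *main* coordinates carry almost all of the error. The *auxiliary* coordinates are relatively few, but they take almost half of the steps and only move back and forth.

**The schedule.** Let $p\ge5$ be a prime, and put
$$B=p-1,\quad J=p+3,\quad R=p(p-1),\quad\eta=2/J,\quad\omega=B/J=1-2\eta.$$
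The auxiliary coordinates are the $R$ points of $\mathcal A=(\mathbb Z_p\setminus\{0\})\times\mathbb Z_p$. For $0\le\mu\le p-2$ and $0\le\beta\le p-1$, consider the line $\{(x,\mu x+\beta):x\ne0\}$, which has $B$ points.

Order these $R$ lines by increasing $\mu$. For even $\mu$ let $\beta$ increase, and for odd $\mu$ let $\beta$ decrease. Let $\chi^i\in\mathbb R^{\mathcal A}$ be $(-1)^\mu$ times the indicator of line $i$, with $i$ read modulo $R$. The lines have two properties.

- **(P1)** Distinct lines share at most one point. Cyclically consecutive lines are disjoint, because they have the same $\mu$ or the same $\beta$.
- **(P2)** For each $a\in\mathcal A$, the nonzero terms of $\chi^0_a,\chi^1_a,\dots$ alternate in sign. Indeed, $a$ lies on exactly one line of each slope, and the number of slopes is even.

The main coordinates are the pairs $(i,j)$ with $i\in\mathbb Z_R$ and $1\le j\le J$. In total there are $N=R(J+1)$ coordinates.

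Time is divided into rounds of $T=J+B$ steps, numbered from zero. Round $i$ first visits $(i,1),\dots,(i,J)$, each with sign $+1$. It then visits the points $a$ of line $i$ in a fixed order, with signs $\chi^i_a$. Let $a_t$ and $\sigma_t$ be the coordinate and sign at time $t$. The schedule has period $P=RT$.

A coordinate $a$ is *due* at time $t$ if $a=a_{t'}$ for some $t'\ge t$ such that steps $t,\dots,t'-1$ are all auxiliary. In particular, $a_t$ is due.

**The limiting configuration.** Take orthonormal vectors $f_{i,j}$ and $o_{i,j}$, with $i\in\mathbb Z_R$ and $1\le j\le J$, in a space orthogonal to $\mathbb R^{\mathcal A}$. Put $f_{i,0}=f_{i-1,J}$. For $0\le j\le J$, define
$$b_{i,j}=\sum_{l=1}^{j}o_{i,l}-\frac jJ\sum_{l=1}^{J}o_{i,l},\qquad \bar U_{iT+j}=\sqrt\eta\,f_{i,j}+\sqrt\omega\,b_{i,j},\qquad \bar X_{iT+j}=\frac jJ\chi^i .$$
An auxiliary step leaves $\bar U$ unchanged and sets the visited component of $\bar X$ to zero. This agrees with the start of the next round, since $b_{i,J}=b_{i+1,0}=0$.

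Put $\bar V_t=\bar U_t+\bar X_t$ and define $\bar\psi_{a_t}=\sigma_t(\bar V_t-\bar V_{t+1})$. For an auxiliary coordinate this gives $\bar\psi_a=e_a$. Finally, let
$$\bar g^t_a=\begin{cases}\bar V_t\cdot\bar\psi_a+1-\eta,&a\text{ main},\\ \bar V_t\cdot\bar\psi_a,&a\text{ auxiliary}.\end{cases}$$

**Lemma 5.4** *The limiting configuration has the following properties.*

*(a) The $\bar\psi_a$ are unit vectors, and $|\bar\psi_a\cdot\bar\psi_b|\le2/J$ for $a\ne b$.*

*(b) Each main step increases $|\bar V_t|^2$ by $\omega$.*

*(c) The vectors $\bar U_t$, over the main times $0\le t<P$, are linearly independent.*

*(d) If $a$ is not due at time $t$, then $|\bar g^t_a|\le1-1/J$.*

*Proof* Put $w_{i,j}=\sqrt\omega\,b_{i,j}+(j/J)\chi^i$. Since $b_{i,j}\cdot b_{i,l}=\min(j,l)-jl/J$ and $|\chi^i|^2=\omega J$,
$$w_{i,j}\cdot w_{i,l}=\omega\min(j,l).\tag{10}$$
Thus the increments of $w_{i,\cdot}$ are orthogonal and have squared length $\omega$. Also,
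$$\bar\psi_{(i,j)}=\sqrt\eta\,(f_{i,j-1}-f_{i,j})+(w_{i,j-1}-w_{i,j}).\tag{11}$$
This vector has squared length $2\eta+\omega=1$.

Two main vectors that are cyclically consecutive in the schedule have product $-\eta$, by (10) and (P1). Any other two have a product of modulus at most $1/J^2$. The product of a main and an auxiliary vector has modulus at most $1/J$. This proves (a).

Part (b) follows from $|\bar V_{iT+j}|^2=\eta+\omega j$. Part (c) holds because these vectors have distinct $f$-components.

For (d), an auxiliary coordinate has $|\bar g^t_a|\le(J-1)/J$ at main times. At auxiliary times it has value zero unless it is due.

Now let $a=(i,j)$ be main and not due. The $f$-component of $\bar V_t$ is then different from $\sqrt\eta f_{i,j-1}$, so the first term of (11) contributes $0$ or $-\eta$ to $\bar V_t\cdot\bar\psi_a$. During round $i$, the second term contributes a number in $[-\omega,0]$. At main times this follows from (10), and at auxiliary times the contribution is $-\bar X_t\cdot\chi^i/J$. During any other round its modulus is at most $1/J$, by (P1). Hence $0\le\bar g^t_a\le1-\eta+1/J=1-1/J$. $\square$

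The limiting configuration is periodic and has ties. The next lemma deforms it into a decaying run without ties.

**Lemma 5.5** *For each $\theta\in(0,1/2)$ there are $N$ and $\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0]$, there exist:*

- *a positive definite $N\times N$ matrix $H$ with unit diagonal and off-diagonal entries of modulus at most $\theta$;*
- *a number $q\in(0,1)$ with $-2\ln q\le\lambda/\big((1-\theta)^2N\big)$;*
- *coordinates $a_t$ and signs $\sigma_t$,*

*for which $z^t=\sum_{t'\ge t}\sigma_{t'}q^{t'}e_{a_{t'}}$ and $g^t=(H+\lambda I)z^t$ satisfy, for all $t\ge0$,*
$$g^t_{a_t}=\sigma_t(1+\lambda)q^t,\qquad|g^t_a|<(1+\lambda)q^t\quad(a\ne a_t).\tag{12}$$

*Proof* Use the schedule above, with $p$ fixed so that $3/J\le\theta$. All limits are taken as $(\lambda,q)\to(0,1)$ with $q<1$.

*Step 1: the auxiliary part.* For round $i\ge0$, let $S^i\in\mathbb R^{\mathcal A}$ be supported on line $i$. Its entry at the point visited at time $t$ of that round is $\sigma_t(1+\lambda)q^t$. Put $Y_{iT+j}=(j/J)S^i$ for $0\le j\le J$, and let each auxiliary step set the visited component of $Y$ to zero. Define
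$$X_t=Y_t-\lambda z^t|_{\mathcal A}.$$
Then $X_{t+P}=q^PX_t$. The difference $X_t-X_{t+1}$ equals $\sigma_tq^te_{a_t}$ at an auxiliary time, and $-S^i/J$ at a main time of round $i$.

By (P2), each $z^t_a$ with $a\in\mathcal A$ is an alternating series with decreasing terms, so $|z^t_a|\le q^t$. Hence $X_t\to\bar X_t$ for $0\le t\le P$.

*Step 2: the remaining part.* Given a number $\zeta$, put $A_0=\eta$. Put $A_{t+1}=A_t$ at auxiliary times and
$$A_{t+1}=A_t+|X_t|^2-|X_{t+1}|^2+(2\zeta-1)q^{2t}$$
at main times. Exactly one value $\zeta=\zeta(\lambda,q)$ gives $A_P=q^{2P}\eta$, and it is continuous in $q$. In the limit this equation reads $RJ(2\zeta-1)=RB$, so $\zeta\to1-\eta$. By Lemma 5.4(b), $A_t\to|\bar U_t|^2$ for $0\le t\le P$.

We seek vectors $U_t$, orthogonal to $\mathbb R^{\mathcal A}$, with $U_{t+P}=q^PU_t$ and with $U_{t+1}=U_t$ at auxiliary times. At the main times $t<P$ we require
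$$|U_t|^2=A_t,\qquad|U_t-U_{t+1}|^2=q^{2t}-|X_t-X_{t+1}|^2.\tag{13}$$
The unknowns are the $RJ$ vectors at these times. Conditions (13) prescribe the diagonal of their Gram matrix and its entries between cyclic neighbors. Give every other entry its value in the limiting configuration.

The prescribed entries tend to their limiting values, and the limiting Gram matrix is positive definite by Lemma 5.4(c). Hence, near the limit, linearly independent vectors satisfying (13) exist. The choice of $\zeta$ ensures that $|U_t|^2=A_t$ for every $0\le t\le P$.

*Step 3: the choice of $q$.* For $x\in[1/2,1]$, let $q(x)=\big(x/(x+\lambda)\big)^{1/P}$. This tends to $1$ uniformly as $\lambda\to0$. For small $\lambda$, the continuous map $x\mapsto\zeta(\lambda,q(x))$ therefore sends $[1/2,1]$ into itself and has a fixed point. At that point,
$$q^P=\frac{\zeta}{\zeta+\lambda}.\tag{14}$$
For small $\lambda$ we have $\zeta\ge1-\theta$. Also, $P=2N(J-2)/(J+1)\ge2N(1-\theta)$. Consequently,
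$$-2\ln q\le\frac{2\lambda}{\zeta P}\le\frac{\lambda}{(1-\theta)^2N}.$$

*Step 4: the matrix.* Put $V_t=U_t+X_t$ and $\psi_{a_t}=\sigma_tq^{-t}(V_t-V_{t+1})$. This is well defined. An auxiliary coordinate always receives $e_a$, while a main coordinate is visited once per period and $V_{t+P}=q^PV_t$. Let $H$ be the Gram matrix of the $\psi_a$.

By (13), $H$ has unit diagonal. All products among the $\psi_a$ and $V_0,\dots,V_P$ tend to their limiting values. By Lemma 5.4(a), the off-diagonal entries of $H$ have modulus at most $\theta$ for small $\lambda$.

The differences $U_t-U_{t+1}$ over the main times of one period sum to $(1-q^P)U_0$. They therefore span all $RJ$ independent vectors of Step 2, and are themselves independent. The auxiliary vectors are orthonormal and have no $U$-component. Thus $H$ is positive definite.

*Step 5: verification of (12).* Since $V_t\to0$ as $t\to\infty$, telescoping gives $V_t=\sum_az^t_a\psi_a$. Hence
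$$g^t_a=V_t\cdot\psi_a+\lambda z^t_a .$$
On $\mathcal A$ this equals $Y_t$, which gives the equality in (12) at auxiliary times.

If a main coordinate $a$ is next visited at time $t'\in[t,t+P)$, then (14) gives
$$\lambda z^t_a=\frac{\lambda q^{t'}}{1-q^P}=(\zeta+\lambda)q^{t'}\in\big[\zeta q^t,(\zeta+\lambda)q^t\big].\tag{15}$$
At a main time, $|V_{t+1}|^2-|V_t|^2=(2\zeta-1)q^{2t}$ and $V_{t+1}=V_t-q^t\psi_{a_t}$. It follows that $V_t\cdot\psi_{a_t}=(1-\zeta)q^t$. Adding (15) with $t'=t$ gives $g^t_{a_t}=(1+\lambda)q^t$.

Suppose that $a$ is not due at time $t$. The quantity $q^{-t}g^t_a$ is periodic in $t$ and tends to $\bar g^t_a$, by Step 1 and (15). There are only finitely many cases, so Lemma 5.4(d) gives $|g^t_a|<q^t$ for all sufficiently small $\lambda$.

Finally, suppose that $a\ne a_t$ is due, with next visit $t'>t$. Steps $t,\dots,t'-1$ are auxiliary steps of one round $i$, on coordinates other than $a$. Either $a$ is auxiliary or $a=(i+1,1)$. In the second case the $\mathcal A$-component of $\psi_a$ is supported on line $i+1$, which is disjoint from line $i$. In both cases $\psi_a$ is orthogonal to the vectors of these steps. Therefore
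$$|g^t_a|=|g^{t'}_a|=(1+\lambda)q^{t'}<(1+\lambda)q^t.\qquad\square$$

**Theorem 5.2** *For every $\delta>0$ there are constants $C$ and $\Gamma_0$ with the following property. Whenever $m\ge0$, $n\ge C(m+1)$ and $\Gamma\ge\Gamma_0$, there is an LS-SVM problem with $n$ samples, real labels and*
$$\Gamma/(1+\delta)\le\gamma d_{\min}^2\le\gamma d_{\max}^2\le\Gamma$$
*on which iteration (6), with any of the four greedy rules, satisfies for all $k\ge0$*
$$E_k=Q^{2k}E_0>0,\qquad\nu_k=Q^k\nu_0,\qquad e^{-(1+\delta)/\kappa}\le Q^2\le1-1/\kappa .\tag{16}$$
*The kernel can be linear, with any prescribed $\gamma$. It can also be the Gaussian RBF kernel, with any prescribed width and any sufficiently large $\gamma$, depending on $\delta$, $n$ and $\Gamma$.*

*Consequently, for each $\epsilon\in(0,1)$, the largest number of CFGSMO iterations needed for $E_k\le\epsilon E_0$, over problems with $n$ samples and $\gamma d_{\max}^2\le\Gamma$, is*
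$$(1+o(1))\,\frac{n\Gamma}{4}\ln\frac1\epsilon\qquad(n,\Gamma\to\infty).\tag{17}$$

*Proof* Fix $\theta<\min(\delta,1/2)$ with $(1+\theta)/(1-\theta)^3<1+\delta$. Apply Lemma 5.5 with $\lambda=(2+2\theta)/\Gamma$, which is allowed for large $\Gamma_0$. Let $C=2N/\theta$ and $\ell=\lfloor n/(2N)\rfloor$. Then $\ell\ge m+1$ and $2\ell N\ge(1-\theta)n$.

*Interleaving.* Put $Q=q^{1/\ell}$, and let $\widehat H$ be block diagonal with $\ell$ copies of $H$. For $0\le c<\ell$, scale the run in block $c$ by $Q^c$, and let it take its step $t$ at the global time $k=t\ell+c$. That step has size $Q^k$.

At time $k$, the next step of every other block is smaller. Hence the combined vectors $\hat z^k$ and $\hat g^k=(\widehat H+\lambda I)\hat z^k$ satisfy (12) with $Q$ in place of $q$. Denote the combined coordinates and signs by $\hat a_k$ and $\hat\sigma_k$.

*The training problem.* Create two samples $(a,+)$ and $(a,-)$ for each coordinate $a$ of $\widehat H$. For $\varsigma,\varsigma'=\pm1$, define
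$$K_{(a,\varsigma),(b,\varsigma')}=\tfrac12\big(\varsigma\varsigma'\widehat H_{ab}+(1+\theta)\mathbf 1_{a=b}\big).$$
Give the remaining $n-2\ell N$ samples diagonal entry $1+\theta/2$ and zero off-diagonal entries.

Let $\mathcal Mz$ have entries $\pm z_a$ at $(a,\pm)$ and zero elsewhere. Then $K\mathcal Mz=\mathcal M\widehat Hz$, while $K$ acts as $1+\theta$ on each $e_{(a,+)}+e_{(a,-)}$. Thus $K$ is positive definite, with constant diagonal $1+\theta/2$. The pair $(a,+),(a,-)$ has squared distance $2$, and every other squared distance lies in $[2,2+2\theta]$.

Take $\gamma=1/\lambda$ and $y=\mathcal M\hat g^0$. The required bounds on $\gamma d_{ij}^2$ hold. Since $\mathcal M\hat z^0$ is feasible and has zero gradient, it equals $\alpha^*$.

*The iterates.* We show by induction that $u^k=\mathcal M\hat z^k$ and that $s_l=h_l=\pm\mathcal Me_{\hat a_l}$ for $0\le l<k$. The hypothesis gives $G(\alpha^k)=-\mathcal M\hat g^k$.

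By (12), the samples $(\hat a_k,\pm)$ carry the unique largest and smallest components of the gradient. Their pair also has the least curvature, $2(1+\lambda)$. Every greedy rule therefore selects it.

The preceding $m$ directions belong to other blocks, so they are $\widetilde K$-orthogonal to $h_k$. Hence $s_k=h_k$, and the line search gives
$$\alpha^{k+1}-\alpha^k=\hat\sigma_kQ^k\mathcal Me_{\hat a_k}.$$
This completes the induction.

We obtain $\nu_k=2(1+\lambda)Q^k$ and $E_k-E_{k+1}=2(1+\lambda)Q^{2k}$. As $E_k\to0$, summation gives $E_k=Q^{2k}E_0$. Moreover,
$$-2\kappa\ln Q\le\frac{n(\Gamma+2)}4\cdot\frac{\lambda}{(1-\theta)^2N\ell}\le\frac{(1+\theta)(1+2/\Gamma)}{(1-\theta)^3}\le1+\delta$$
for large $\Gamma_0$. Together with Lemma 5.3, this proves (16) and (17).

*The kernels.* For every $c>0$, the matrix $cK$ is a linear kernel matrix. With $\gamma=1/(c\lambda)$, the iterates are divided by $c$, while the gradients, the selected pairs and the numbers $\gamma d_{ij}^2$ are unchanged.

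The same is true for
$$K'=cK+\big(1-c(1+\theta/2)\big)\mathbf 1\mathbf 1^T,$$
because the added term vanishes on $\mathcal V$. This matrix has unit diagonal, and $-\ln K'_{ij}=cd_{ij}^2/2+O(c^2)$ as $c\to0$. Hence, for $v\in\mathcal V$,
$$\sum_{i,j}v_iv_j(-\ln K'_{ij})=-c\,v^TKv+O(c^2)|v|^2 .$$
Since $K$ is positive definite, this is nonpositive for all small $c$.

By Schoenberg's theorem [14], a symmetric matrix with zero diagonal whose quadratic form is nonpositive on $\mathcal V$ is a matrix of squared distances in $\mathbb R^{n-1}$. Thus $K'_{ij}=\exp(-|x_i-x_j|^2)$ for suitable inputs. Rescaling the inputs gives any width. $\square$

### 5.3 Rate of the transport selection

We use a potential that combines the Euclidean distance with the objective error. This potential comes from randomized coordinate descent, as analyzed by Nesterov [15] and by Lu and Xiao [16]. Fang et al. [17] studied random pairs drawn from a fixed distribution. The new ingredient here is the gradient-dependent distribution of Algorithm 1.

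**Lemma 5.6** *Conditionally on $\alpha^k\ne\alpha^*$, a step of Algorithm 1 satisfies*
$$\mathbb E[\alpha^{k+1}-\alpha^k]=-g/Z,\qquad0<Z\le nL/4 .$$

*Proof* Let $Z=\sum\pi_{ij}L_{ij}/(g_i-g_j)$. The probability of $(i,j)$ times its step length is $\pi_{ij}/Z$. By (7), $\sum\pi_{ij}(e_i-e_j)=g$, which gives the expectation.

For positive $x,x'$ we have $4/(x+x')\le1/x+1/x'$. Using (7) again,
$$Z\le\frac L4\sum_{i,j}\pi_{ij}\Big(\frac1{g_i}+\frac1{|g_j|}\Big)\le\frac{nL}4.\qquad\square$$

**Theorem 5.3** *Run Algorithm 1 with zero tolerance, keeping the iterate fixed if $\alpha^*$ is reached. For every LS-SVM problem and every $\tau$ with $2/(\gamma d_{\min}^2+2)\le\tau\le1$,*
$$\mathbb E[E_k]\le\Big(1+\frac1\tau\Big)\Big(1-\frac{2}{(1+\tau)\kappa}\Big)^kE_0.\tag{18}$$
*In particular, the expected error decays with exponent at least*
$$\frac{2(\gamma d_{\min}^2+2)}{\gamma d_{\min}^2+4}\cdot\frac1\kappa .$$

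*Proof* Put $\Psi_k=|u^k|^2/\gamma+\tau E_k$. By (3), $\tau E_k\le\Psi_k\le(1+\tau)E_k$. A step of length $\rho$ on the pair $(i,j)$ gives
$$|u^{k+1}|^2=|u^k|^2-2u^k\cdot(\alpha^{k+1}-\alpha^k)+2\rho^2,\qquad E_{k+1}=E_k-\rho^2L_{ij}.$$
Since $\tau L_{ij}\ge2/\gamma$, the total coefficient of $\rho^2$ in $\Psi_{k+1}$ is nonpositive. By (4), $u^k\cdot g=-E_k$. Lemma 5.6 now yields
$$\mathbb E[\Psi_{k+1}\mid\alpha^k]\le\Psi_k-\frac{2E_k}{\gamma Z}\le\Psi_k-\frac{2E_k}{\kappa}\le\Big(1-\frac2{(1+\tau)\kappa}\Big)\Psi_k .$$
The last factor is nonnegative, because $(1+\tau)\kappa\ge n(\gamma d_{\max}^2+4)/4\ge2$. Iterating gives (18), and the smallest admissible $\tau$ gives the stated exponent. $\square$

## 6 Short summary and discussion

Table 2 compares the guarantees. An exponent $\vartheta$ means an error of order $e^{-\vartheta k}$.

**Table 2** Worst-case exponents of SMO-type algorithms for the LS-SVM

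| Source | Algorithm | Exponent |
|---|---|---|
| Yu et al. [1] | CFGSMO | Convergence only |
| Ramesh et al. [10] | First-order SMO | At least $1/\kappa$ |
| Theorem 5.2 | Four greedy rules, memory $o(n)$ | Equal to $(1+o(1))/\kappa$ as $n,\gamma d_{\max}^2\to\infty$ |
| Theorem 5.3 | Transport selection, memory $0$ | At least $(2-o(1))/\kappa$ in expectation as $\gamma d_{\min}^2\to\infty$ |

The problems of Theorem 5.2 have nearly equidistant samples, so $\gamma d_{\min}^2\to\infty$ on them. Hence the last two rows separate the actual performance of the algorithms on the same data.

The lower bound also applies to the stopping condition of [1]. By (16), it can take at least $2\kappa\ln(\nu_0/\epsilon)/(1+\delta)$ iterations, which matches the leading term in Lemma 5.3. In addition, (12) describes a run of greedy coordinate descent with exact line search. Thus the constant in the bound of [9] is asymptotically optimal for that method too.

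The results have several limits. Theorem 5.2 does not determine the constant for fixed $n$ or fixed $\Gamma$, for labels restricted to $\pm1$, or for inputs of fixed dimension. Its RBF examples have small $d_{\max}$, so they show sharpness in terms of $\gamma d_{\max}^2$ rather than $\gamma$ alone. As a worst-case statement, it is compatible with the practical gains reported in [1].

Theorem 5.3 is proved for $m=0$ and improves a constant within the SMO family. Accelerated coordinate methods [15, 18] lie outside this family and depend on the square root of the condition number. No numerical experiments were carried out for this work.

## 7 Conclusion

The convergence theorem for CFGSMO does not need the functional gain rule. It is enough that the recurring working sets connect the samples. With the functional gain rule, the worst-case iteration count is $(1+o(1))\frac{n\Gamma}{4}\ln(1/\epsilon)$ for large $n$ and $\Gamma$, and neither exhaustive pair search nor $o(n)$ conjugate directions can lower its constant. For plain SMO, the transport selection asymptotically doubles the guaranteed exponent, in expectation, when $\gamma d_{\min}^2$ is large. It remains open whether this gain can be kept with conjugate directions, and which exponent is optimal among all selection rules.
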